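# CKGConv on Lattices: Random-Walk Pseudo-coordinates Recover Euclidean Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous Kernel Graph Convolution (CKGConv) replaces the displacement between two points by a vector of random-walk probabilities. We ask whether it gives back ordinary convolution when the graph is a Euclidean lattice, and answer this for every Cayley graph of $\mathbb Z^d$. Two linear CKGConv layers of bounded width implement every finite filter that respects the symmetries of the graph. The implementation is exact, and its parameters do not depend on the graph size. One layer suffices on the standard grids, but fails on some lattices in every dimension $d\ge3$. The underlying result is that a lattice random walk determines the displacement up to symmetry, outside an algebraic hypersurface. We also determine the cost of recovery. Filters of radius $r$ need walks of length $\Theta(r)$, and with $K$ pseudo-coordinates the best Lipschitz constant of the kernels is $\exp(\Theta(r^2/K))$, up to powers of $K$.

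## 1. Introduction

A Convolutional Neural Network (ConvNet) assigns a separate weight to each displacement in its window. A graph comes without displacements, and graph convolutions usually have far fewer weights. For example, polynomial spectral filters of radius $r$ on a $d$-dimensional grid have $r+1$ parameters, whereas the window has $\Theta(r^d)$ positions.

Ma et al. (2024) proposed CKGConv to bring the flexibility of Euclidean continuous kernels (Romero et al., 2022) to graphs. The weight between two nodes is a learned function of their *pseudo-coordinates*, the probabilities of walking from one to the other in $0,1,\dots,K-1$ steps. They proved that this operator contains the polynomial spectral filters and matches a Weisfeiler–Lehman test. Neither result compares it with the operator it is meant to generalize:

> *If we erase the coordinates of a Euclidean lattice and keep only its graph, which convolutions can CKGConv still compute?*

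Symmetry is one obstruction, since no graph operator can tell left from right on a grid. There is reason to expect others. A random walk is approximately Gaussian, and a Gaussian records only one quadratic function of the displacement. We will also exhibit lattices in which inequivalent displacements have exactly the same pseudo-coordinates for every $K$. Nevertheless, after two layers symmetry is the only obstruction.

This paper makes three contributions.

- We show that on every Cayley graph of $\mathbb Z^d$, pseudo-coordinates **determine the displacement up to symmetry**, with $O(r^{d-1})$ exceptions within distance $r$. This count is sharp for $d\ge3$.
- We show that **two linear layers implement exactly the symmetric filters**, with width independent of the filter. Depth two is necessary in general.
- We give **matching bounds on the trade-off** between the filter radius, the number of pseudo-coordinates and the Lipschitz constant of the kernel.

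## 2. Related Work

**Recovering Euclidean Convolution.** MoNet (Monti et al., 2017) and self-attention (Cordonnier et al., 2020) can express image convolutions when they are given Euclidean relative positions. Spectral filters use only the graph, but are restricted on grids (Defferrard et al., 2016). Closest to our question, Najafgholizadeh & Afsharchi (2026) quantify this restriction on periodic lattices. On the square torus they use a second graph-defined operator, which joins diagonal neighbors. Describing filters on particular lattices as polynomials in several symmetric shifts goes back to algebraic signal processing (Püschel & Rötteler, 2007). We use only the random-walk matrix, allow any finite neighborhood, and keep the depth fixed as the radius grows.

**Expressiveness of Random-Walk Encodings.** Ma et al. (2023) introduced relative random walk probabilities (RRWP) and showed that functions of them can approximate shortest-path distances and polynomial propagation matrices. Other analyses measure which graphs an encoding distinguishes (Zhang et al., 2023; Flora et al., 2026). These results do not identify the filters that RRWP kernels generate.

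**Inverse Problems for Random Walks.** Wyman & Xi (2023) ask whether the diagonal of the heat kernel locates a point on a manifold, and prove that it does for generic metrics. Kong et al. (2024) study the graph version. Belmans et al. (2026) construct different lattice walks with equal return probabilities. Our question concerns the off-diagonal entries of one fixed walk, with no genericity assumption on that walk. To our knowledge it has not been studied for general lattices.

**Tools.** We use the saddle-point expansion (Daniels, 1954) and the functional transcendence theorem of Ax (1971). Cauchy transforms were used by Batenkov & Binyamini (2015) to bound the first nonzero moment in a one-variable polynomial problem. We need a stable bound in several variables, and use the three-circles theorem where they use differential equations. Our counterexample uses the reflection trick behind homometric sets (Rosenblatt & Seymour, 1982).

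## 3. Methodology

### 3.1 Preliminary: CKGConv

Let a graph have $N$ nodes and random-walk matrix $\mathbf M$. Its $K$-RRWP pseudo-coordinates are $\mathbf P_{i,j}=[\mathbf I,\mathbf M,\dots,\mathbf M^{K-1}]_{i,j}\in\mathbb R^K$. We use global support and the rescaling by $N$ of Ma et al. (2024), and omit the bias. A kernel $\psi:\mathbb R^K\to\mathbb R$ then acts on a signal $\chi$ by

$$(\chi\star\psi)(i)=\frac1N\sum_j\chi(j)\,\psi(N\mathbf P_{i,j}).\tag{1}$$

A *linear CKGConv network* of width $w$ first copies a scalar signal into $w$ channels. Each layer applies (1) with a separate kernel in each channel, and then mixes the channels by a matrix. The last layer has one output channel. We normalize the matrix entries to lie in $[-1,1]$, and measure Lipschitz constants of kernels in the $\ell_1$ norm.

### 3.2 Lattice Graphs and Symmetric Filters

Fix a finite set $S=-S\subset\mathbb Z^d\setminus\{0\}$ that generates $\mathbb Z^d$. The *lattice graph* joins $x$ to $x+s$ for each $s\in S$. Write $|x|$ for the graph distance from $0$, which is comparable to the Euclidean norm, and let $B_r=\{x:|x|\le r\}$. The *point group*

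$$\Gamma=\{\sigma\in GL_d(\mathbb R):\sigma S=S\}$$

is a finite subgroup of $GL_d(\mathbb Z)$. Throughout, $c$ and $C$ are positive constants that depend only on $S$ and may change between occurrences.

A *filter of radius $r$* is a function $h:\mathbb Z^d\to\mathbb R$ supported in $B_r$. It is *symmetric* if $h\circ\sigma=h$ for all $\sigma\in\Gamma$. Let $\mathcal T_n$ be the torus obtained by reducing the lattice graph modulo $n$. A network *implements* $h$ if, with one choice of parameters, it computes

$$\chi\longmapsto\Big(i\mapsto\sum_xh(x)\chi(i+x)\Big)$$

on $\mathcal T_n$ for all sufficiently large $n$. Since $\Gamma$ acts on $\mathcal T_n$ by automorphisms, only symmetric filters can be implemented.

Let $p_k(x)$ be the probability of walking from $0$ to $x$ in $k$ steps on the infinite lattice, and put $\mathbf P(x)=(p_0(x),\dots,p_{K-1}(x))$. For $n\ge CK$, we have $\mathbf P_{i,i+x}=\mathbf P(x)$ when $x\in B_{K-1}$, and all other pairs have zero pseudo-coordinates. If $\psi$ is positively homogeneous, as a bias-free ReLU network is, the two factors of $N$ in (1) cancel. The layer then implements $x\mapsto\psi(\mathbf P(x))$.

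### 3.3 Pseudo-coordinates as Coordinates

The heat kernel is $q_t(x)=e^{-t}\sum_kt^kp_k(x)/k!$. Write $x\approx y$ if $q_t(x)-q_t(y)$ decays faster than every power of $t$ as $t\to\infty$. Define the $\Gamma$-invariant *exceptional set*

$$\mathcal E=\{x\in\mathbb Z^d:\ x\approx y\text{ for some }y\in\mathbb Z^d\setminus\Gamma x\}.$$

If $x\notin\mathcal E$, then the sequence $(p_k(x))_k$ determines the orbit $\Gamma x$.

**Theorem 3.1.** *For every lattice graph, some nonzero polynomial vanishes on $\mathcal E$. In particular, $|\mathcal E\cap B_r|=O(r^{d-1})$.*

Appendices A.1 and A.2 contain the proof. The leading parts of the corrections to the Gaussian assemble into the large-deviation rate function of the walk. This function is built from logarithms of algebraic functions. A transcendence argument shows that every local algebraic map preserving it is linear, and hence belongs to $\Gamma$.

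### 3.4 MLP Kernels with Short Walks

Theorem 3.1 concerns arbitrarily long walks. The next result shows that the same information is present in walks only a constant factor longer than a shortest path.

**Theorem 3.2.** *Let $h$ be a symmetric filter of radius $r\ge1$ that vanishes on $\mathcal E$, with $\|h\|_\infty\le1$. For every $K\ge Cr$, one CKGConv layer with $K$-RRWP implements $h$. Its kernel is a bias-free ReLU network with two hidden layers, $O(Kr^d)$ units and Lipschitz constant at most $K^Ce^{Cr^2/K}$.*

See Appendix A.3 for the proof.

### 3.5 Theory: Two Layers Give Every Symmetric Convolution

Every symmetric filter can be written as a sum of convolutions of two symmetric filters that both avoid $\mathcal E$. This gives our main result, proved in Appendix A.4.

**Theorem 3.3.** *On any lattice graph, let $h$ be a symmetric filter of radius $r\ge1$ with $\|h\|_\infty\le1$. For every $K\ge Cr$, a two-layer linear CKGConv network of width $2^{|\Gamma|}-1$ with $K$-RRWP implements $h$, on all tori with $n\ge CK$. Its kernels are bias-free ReLU networks with Lipschitz constants at most $K^Ce^{Cr^2/K}$.*

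For example, three channels suffice when $\Gamma=\{\pm\mathbf I\}$. The next two propositions show that the depth, the walk length and the Lipschitz bound are of the right size.

**Proposition 3.4.** *For every $d\ge3$ there is a lattice graph in which $\Theta(r^{d-1})$ points $x\in B_r$ have a partner $y\notin\Gamma x$ with $p_k(x)=p_k(y)$ for all $k$. For such $x$, no one-layer network implements the indicator of $\Gamma x$, whatever its width, kernels or $K$.*

**Proposition 3.5.** *On any lattice graph, suppose that a linear network of depth $D$ and width $w$, with $K$-RRWP and $L$-Lipschitz kernels, implements $h$. Then $h(x)=0$ for $|x|>D(K-1)$, and*
$$|h(x)|\le(wLK)^D\,e^{-c|x|^2/(DK)}\quad\text{for all }x.$$

Let $L^*(r,K)$ be the best Lipschitz bound that works for all filters in Theorem 3.3, at the depth and width stated there. Applying Proposition 3.5 to the indicator of $B_r$ gives, for $K\ge Cr$,

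$$c\,\frac{r^2}K-C\log K\ \le\ \log L^*(r,K)\ \le\ C\,\frac{r^2}K+C\log K.$$

Thus walks of length $\Theta(r)$ suffice but require exponentially steep kernels. Polynomial Lipschitz constants become possible at $K=\Theta(r^2/\log r)$.

On the usual image grids, the second layer is unnecessary.

**Proposition 3.6.** *The set $\mathcal E$ is empty for the nearest-neighbor grid in every dimension and for the planar eight-neighbor grid. On the nearest-neighbor grid, one layer with $K=r+C$ implements every symmetric filter of radius $r$.*

The three propositions are proved in Appendix A.5.

## 4. Relationship with Previous Work

### 4.1 Polynomial Spectral GNNs

A polynomial of degree $k$ in $\mathbf M$ reaches distance exactly $k$ on the lattice. Sums and products of such filters are again polynomials. A linear network of polynomial filters therefore implements only an $(r+1)$-dimensional space of radius-$r$ filters, at any depth. Ma et al. (2024) show that linear kernels reproduce this space. Theorem 3.3 identifies what nonlinear kernels add: the whole space of symmetric filters, of dimension $\Theta(r^d)$.

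### 4.2 Euclidean ConvNets

Applying Theorem 3.3 to each pair of input and output channels converts any stride-one ConvNet with symmetric filters into a CKGConv network. Each convolution becomes two layers, and the pointwise nonlinearities are unchanged.

Periodicity is not essential here. Our kernels are homogeneous and vanish at zero, so the two-layer output at a node depends only on its $2K$-hop neighborhood. The same parameters work at any node of any graph where that neighborhood looks like the lattice, such as a pixel far from the image boundary.

## 5. Limitations

Our results concern representation, and we report no training experiments. Exactness uses ReLU kernels, whereas the default activation of Ma et al. (2024) is GELU. The constants depend on $S$ and are not explicit. We do not know whether one layer suffices for every lattice graph with $d=2$.

Theorem 3.3 does not extend to abelian groups with torsion. The Shrikhande graph is the Cayley graph of $\mathbb Z_4^2$ with generators $\pm(1,0),\pm(0,1),\pm(1,1)$. It is strongly regular, so all kernel matrices lie in the algebra spanned by the identity, adjacency and all-ones matrices. At every depth, a linear network gives equal weights to $(2,0)$ and $(2,1)$. These displacements are inequivalent, because only the latter has adjacent common neighbors with $0$.

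## 6. Conclusion

On Euclidean lattices, linear CKGConv networks compute exactly the finite convolutions that graph symmetry allows. Pseudo-coordinates act as true coordinates up to symmetry away from a hypersurface, and a second layer recovers the remaining weights. At fixed depth and width, the number of pseudo-coordinates controls both how far a filter can reach and how steep its kernels must be.

## References

Ax, J. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

Batenkov, D. and Binyamini, G. Uniform upper bounds for the cyclicity of the zero solution of the Abel differential equation. arXiv:1504.02208, 2015.

Belmans, P., Galkin, S., and Mukhopadhyay, S. Can one hear the shape of a lattice random walk? arXiv:2610.08348, 2026.

Cordonnier, J.-B., Loukas, A., and Jaggi, M. On the relationship between self-attention and convolutional layers. *ICLR*, 2020.

Daniels, H. E. Saddlepoint approximations in statistics. *Annals of Mathematical Statistics*, 25:631–650, 1954.

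Defferrard, M., Bresson, X., and Vandergheynst, P. Convolutional neural networks on graphs with fast localized spectral filtering. *NeurIPS*, 2016.

Flora, J., Black, M., Wong, W.-K., and Nayyeri, A. Understanding truncated positional encodings for graph neural networks. arXiv:2606.13671, 2026.

Kong, S.-L., Wyman, E. L., and Xi, Y. Cospectral vertices, walk-regular planar graphs and the echolocation problem. arXiv:2401.06022, 2024.

Ma, L. et al. Graph inductive biases in transformers without message passing. *ICML*, 2023.

Ma, L., Pal, S., Zhang, Y., Zhou, J., Zhang, Y., and Coates, M. CKGConv: General graph convolution with continuous kernels. *ICML*, 2024.

Monti, F. et al. Geometric deep learning on graphs and manifolds using mixture model CNNs. *CVPR*, 2017.

Najafgholizadeh, A. and Afsharchi, M. Approximation limits of spectral graph neural networks on periodic lattices. arXiv:2610.22713, 2026.

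Püschel, M. and Rötteler, M. Algebraic signal processing theory: 2-D spatial hexagonal lattice. *IEEE Transactions on Image Processing*, 16, 2007.

Romero, D. W. et al. CKConv: Continuous kernel convolution for sequential data. *ICLR*, 2022.

Rosenblatt, J. and Seymour, P. D. The structure of homometric sets. *SIAM Journal on Algebraic and Discrete Methods*, 3:343–350, 1982.

Wyman, E. L. and Xi, Y. Can you hear your location on a manifold? arXiv:2304.04659, 2023.

Zhang, B., Luo, S., Wang, L., and He, D. Rethinking the expressive power of GNNs via graph biconnectivity. *ICLR*, 2023.

## Appendix A. Theory and Proof

### A.1 The Long-Time Expansion

Dot products on $\mathbb C^d$ are bilinear. Put

$$\Lambda(\xi)=\frac1{|S|}\sum_{s\in S}e^{s\cdot\xi}-1,\qquad\Sigma=\nabla^2\Lambda(0).$$

The matrix $\Sigma$ is rational and positive definite, and $\nabla\Lambda(0)=0$. Hence $\nabla\Lambda$ has a holomorphic local inverse $v\mapsto\xi(v)$ on a polydisc $\Omega$ centered at $0$. The rate function is

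$$R(v)=v\cdot\xi(v)-\Lambda(\xi(v))=\sum_{m\ge2}R_m(v),$$

where $R_m$ is homogeneous of degree $m$. It satisfies $\nabla R=\xi$.

**Lemma A.1.** *There are $\kappa>0$ and $\Gamma$-invariant polynomials $H_m,U_m$ with rational coefficients such that $H_0=1$ and, for each fixed $x\in\mathbb Z^d$, as asymptotic series for $t\to\infty$,*
$$\kappa^{-1}t^{d/2}q_t(x)\sim\sum_{m\ge0}H_m(x)t^{-m}=\exp\Big(-\sum_{m\ge1}U_m(x)t^{-m}\Big).$$
*Moreover, $U_m-R_{m+1}$ has degree at most $m$.*

*Proof.* We have $\sum_xq_t(x)e^{x\cdot\xi}=e^{t\Lambda(\xi)}$. For large $t$, put $v=x/t$ and apply Fourier inversion to the walk tilted by $\xi(v)$:

$$q_t(x)=\frac{e^{-tR(v)}}{(2\pi)^d}\int_{[-\pi,\pi]^d}e^{t\phi_v(\theta)}d\theta,\qquad\phi_v(\theta)=\Lambda(\xi(v)+\mathrm i\theta)-\Lambda(\xi(v))-\mathrm iv\cdot\theta.$$

Here $\phi_v(\theta)=-\frac12\theta\cdot\Sigma_v\theta+O(\|\theta\|^3)$, where $\Sigma_v=\nabla^2\Lambda(\xi(v))$. Since $S$ generates $\mathbb Z^d$, we have $\operatorname{Re}\phi_v(\theta)\le-c\|\theta\|^2$ on the cube, uniformly for real $v$ near $0$. Laplace's method gives, with the same uniformity,

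$$\frac1{(2\pi)^d}\int e^{t\phi_v}d\theta\sim(2\pi t)^{-d/2}(\det\Sigma_v)^{-1/2}\Big(1+\sum_{j\ge1}c_j(v)t^{-j}\Big).$$

By the formula for Gaussian moments, each $c_j$ is a polynomial over $\mathbb Q$ in the entries of $\Sigma_v^{-1}$ and the derivatives of $\Lambda$ at $\xi(v)$. The Taylor coefficients of $\Lambda$ are rational. So are those of $\xi$, $R$, $c_j$ and $\log(\det\Sigma_v/\det\Sigma)$.

Take $\kappa=(2\pi)^{-d/2}(\det\Sigma)^{-1/2}$. Then

$$-\log\big(\kappa^{-1}t^{d/2}q_t(x)\big)\sim tR(x/t)+\sum_{j\ge0}\ell_j(x/t)t^{-j},$$

where the $\ell_j$ are analytic with rational Taylor coefficients and $\ell_0(0)=0$. The coefficient of $t^{-m}$ is $R_{m+1}(x)$ plus the parts of degree $m-j$ of the $\ell_j$ with $j\le m$. This defines $U_m$, and exponentiation defines $H_m$. Invariance follows from $q_t(\sigma x)=q_t(x)$ and the uniqueness of asymptotic expansions. ∎

Thus $x\approx y$ exactly when all the $H_m$, or equivalently all the $U_m$, agree at $x$ and $y$. By Hilbert's basis theorem we can fix $J$ so that, for $x,y\in\mathbb C^d$:

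- if $H_m(x)=H_m(y)$ for $m\le J$, then this holds for all $m$;
- if $R_{m+1}(x)=R_{m+1}(y)$ for $m\le J$, then this holds for all $m$.

Write $\mathbf R=(R_2,\dots,R_{J+1})$ and $\mathbf U=(U_1,\dots,U_J)$.

### A.2 The Exceptional Set Lies in a Hypersurface

Call a holomorphic function on a ball in $\mathbb C^e$ *algebraic* if it is algebraic over the field $\mathbb C(u_1,\dots,u_e)$ generated by the coordinates.

**Lemma A.2** (Theorem 3 of Ax (1971), for holomorphic functions). *Let $\ell_1,\dots,\ell_n$ be holomorphic on a ball, with no nontrivial rational linear combination constant. Then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\ell_1,\dots,\ell_n,e^{\ell_1},\dots,e^{\ell_n})\ge n+\operatorname{rank}(\partial\ell_i/\partial u_j).$$

Suppose also that the rank is $e$ and that every $e^{\ell_i}$ is algebraic. Then the $\ell_i$ are algebraically independent over $\mathbb C(u)$. In particular, **$1,\ell_1,\dots,\ell_n$ are linearly independent over the algebraic functions.** We use the lemma in this form.

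If $v$ is an algebraic map into $\Omega$, then the functions $z_j=e^{\xi_j(v)}$ are algebraic. Indeed, they solve the Laurent polynomial system $|S|^{-1}\sum_ss\,z^s=v$, whose Jacobian $\Sigma_v\operatorname{diag}(1/z_j)$ is invertible. Hence $\Lambda(\xi(v))$ is algebraic too.

**Lemma A.3.** *The only zero of $\mathbf R$ in $\mathbb C^d$ is $0$. Consequently, all fibers of $\mathbf R$ are finite.*

*Proof.* Suppose $\mathbf R(x)=0$ and $x\ne0$. By the choice of $J$, we have $R(ux)=0$ for small $u\in\mathbb C$. Differentiating gives $x\cdot\xi(ux)=0$.

Among the components of $\xi(ux)$, choose a basis $\ell=(\ell_1,\dots,\ell_n)$ of their rational span. Write $\xi(ux)=\mathbf B\ell(u)$ with $\mathbf B$ rational. The $\ell_i$ vanish at $0$, so no nontrivial rational combination of them is constant. By Lemma A.2, the relation $x\cdot\mathbf B\ell=0$ forces $\mathbf B^\top x=0$.

As $\mathbf B$ is real, also $\mathbf B^\top\bar x=0$. Differentiating at $u=0$ gives $\Sigma^{-1}x=\mathbf B\ell'(0)$, and so $\bar x\cdot\Sigma^{-1}x=0$. This contradicts positive definiteness.

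By homogeneity of its components, $\mathbf R$ is therefore proper. Its fibers are compact algebraic subsets of $\mathbb C^d$, and hence finite. ∎

**Lemma A.4.** *For $x$ outside a proper algebraic subset of $\mathbb C^d$, the equality $\mathbf R(y)=\mathbf R(x)$ implies $y\in\Gamma x$.*

*Proof.* Let $W=\{(x,y):\mathbf R(x)=\mathbf R(y),\ y\notin\Gamma x\}$, and suppose that its projection to $x$ is Zariski dense. The projection has finite fibers. By generic smoothness, it has a holomorphic algebraic section $y=\Phi(x)$ over some ball. Since $W$ is invariant under nonzero scalings, we may assume that this ball and its image lie in $\Omega$. Then $R(\Phi(x))=R(x)$.

Writing $\xi=\xi(x)$ and $\eta=\xi(\Phi(x))$, this equality becomes

$$x\cdot\xi-\Phi(x)\cdot\eta=\Lambda(\xi)-\Lambda(\eta).\tag{2}$$

The right side is algebraic, as are the exponentials of all components of $\xi$ and $\eta$.

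The map $\xi$ has Jacobian rank $d$, so its components are rationally independent modulo constants. Add components $\zeta$ of $\eta$ to obtain a maximal family with this property. Then $\eta=\mathbf B\xi+\mathbf B'\zeta+\text{const}$, with rational matrices $\mathbf B,\mathbf B'$. Lemma A.2 lets us compare the coefficients of $\xi$ in (2), which gives

$$x=\mathbf B^\top\Phi(x).$$

As $x$ ranges over a ball, $\mathbf B$ is invertible. Hence $\Phi(x)=\sigma x$ for a rational matrix $\sigma$.

By analytic continuation in the convex set $\Omega\cap\sigma^{-1}\Omega$, we have $R(\sigma v)=R(v)$ near $0$. Taking gradients gives $\sigma^\top\xi(\sigma v)=\xi(v)$. Since $\Lambda(\xi(v))=v\cdot\xi(v)-R(v)$, it follows that

$$\Lambda(\xi(\sigma v))=\Lambda(\xi(v))=\Lambda(\sigma^\top\xi(\sigma v)).$$

So $\Lambda\circ\sigma^\top=\Lambda$ near $0$. Distinct exponentials are linearly independent, and therefore $\sigma S=S$. This contradicts $\Phi(x)\notin\Gamma x$. ∎

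*Proof of Theorem 3.1.* Since $\mathbf R$ has finite fibers, its derivative is generically injective. Using Lemma A.4, choose $x_0$ at which the derivative is injective and the fiber is $\Gamma x_0$. For $\tau>0$, let

$$\mathbf U^\tau(x)=\big(\tau^{-m-1}U_m(\tau x)\big)_{1\le m\le J}.$$

These maps are $\Gamma$-invariant. By Lemma A.1 they converge to $\mathbf R$ coefficientwise as $\tau\to\infty$. Hence there is a fixed ball $\mathcal B$ about $x_0$ on which $\mathbf U^\tau$ is injective for all large $\tau$.

We claim that for some $\tau$ and all $x$ near $x_0$, the equality $\mathbf U^\tau(y)=\mathbf U^\tau(x)$ implies $y\in\Gamma x$. Otherwise there are $\tau_n\to\infty$, $x_n\to x_0$ and $y_n\notin\Gamma x_n$ with $\mathbf U^{\tau_n}(y_n)=\mathbf U^{\tau_n}(x_n)$. If $a_n=\|y_n\|\to\infty$ along a subsequence, then

$$U_m^{\tau_na_n}(y_n/a_n)=a_n^{-m-1}U_m^{\tau_n}(x_n)\to0.$$

A limit point of $y_n/a_n$ would be a nonzero zero of $\mathbf R$, contrary to Lemma A.3. So a subsequence of $y_n$ converges, necessarily to $\sigma x_0$ for some $\sigma\in\Gamma$. For large $n$, the points $x_n$ and $\sigma^{-1}y_n$ lie in $\mathcal B$ and have the same image. They are therefore equal, which is a contradiction.

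By the claim, the constructible set

$$Z=\{x\in\mathbb C^d:\mathbf U(y)=\mathbf U(x)\text{ for some }y\notin\Gamma x\}$$

misses a nonempty Euclidean open set. A Zariski dense constructible set cannot do so, and hence a nonzero polynomial vanishes on $Z$. Finally, $\mathcal E\subseteq Z$, and a fixed nonzero polynomial has $O(r^{d-1})$ zeros in $B_r$. ∎

### A.3 Short Walks Separate the Orbits

Let $f(\theta)=|S|^{-1}\sum_s\cos(s\cdot\theta)$. Let $\mu_x$ be the image under $f$ of the signed measure $(2\pi)^{-d}\cos(x\cdot\theta)\,d\theta$ on $[-\pi,\pi]^d$. It has total variation at most $1$, and $p_k(x)=\int\lambda^kd\mu_x(\lambda)$.

**Lemma A.5.** *There is $\eta_0\in(0,1)$ such that, for $0<u=1-\lambda<\eta_0$, every $\mu_x$ has density $u^{d/2-1}a_x(u)$. The function $a_x$ is holomorphic on $|u|<\eta_0$ and satisfies*
$$|a_x(u)|\le Ce^{C|x|\sqrt{|u|}},\qquad a_x(u)=\sum_{m\ge0}\gamma_mH_m(x)u^m,$$
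*where the constants $\gamma_m>0$ do not depend on $x$.*

*Proof.* The function $f$ attains its maximum $1$ only at $0$, and this maximum is nondegenerate. The analytic Morse lemma gives a real-analytic chart $\varphi$ with $\varphi(0)=0$, $\det D\varphi>0$ and $1-f(\varphi(v))=v\cdot v$. For small $\eta_0$, polar coordinates give

$$a_x(u)=\frac1{2(2\pi)^d}\int_{\mathbb S^{d-1}}\cos\big(x\cdot\varphi(\sqrt u\,\omega)\big)\det D\varphi(\sqrt u\,\omega)\,d\omega.$$

This is holomorphic and even in $\sqrt u$, so it is holomorphic in $u$. The bound follows from $\|\varphi(v)\|\le C\|v\|$.

Now expand $q_t(x)=\int e^{-t(1-\lambda)}d\mu_x$ by Watson's lemma and compare with Lemma A.1. This gives the stated series, with $\gamma_m=\kappa/\int_0^\infty u^{m+d/2-1}e^{-u}du$. ∎

We use the standard chain form of the three-circles theorem. Given a connected open set $\mathcal O\subset\mathbb C$, a closed disc $\Delta_0\subset\mathcal O$ and a compact set $\mathcal K\subset\mathcal O$, there are a compact set $\mathcal K'\subset\mathcal O$ and $\alpha\in(0,1)$ such that every holomorphic $g$ on $\mathcal O$ satisfies

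$$\sup_{\mathcal K}|g|\le\Big(\sup_{\Delta_0}|g|\Big)^\alpha\Big(\sup_{\mathcal K'}|g|\Big)^{1-\alpha}.\tag{3}$$

**Lemma A.6.** *Let $\nu$ be a signed measure on $[0,\infty)$ of total variation at most $V$. Suppose it has density $v^{d/2-1}b(v)$ on $(0,4)$, where $b$ is holomorphic and bounded by $V$ on $|v|<4$. Put $\mathcal S(\zeta)=\int d\nu(v)/(v-\zeta)$. If $|\mathcal S|\le\epsilon V$ on $|\zeta+2|\le1$, then $|b|\le CV\epsilon^\alpha$ on $|v|\le1$. Here $C,\alpha>0$ depend only on $d$.*

*Proof.* Let $\Delta=\{|\zeta-2|<1\}$. In the integral defining $\mathcal S$, replace the segment $[1,3]$ by the lower semicircle of $\partial\Delta$. The resulting function $\mathcal S_+$ is holomorphic on

$$\{\operatorname{Re}\zeta<0\}\cup\{\operatorname{Im}\zeta>0\}\cup\Delta.$$

It equals $\mathcal S$ on the left half-plane and is $O(V)$ on each fixed compact subset. The upper semicircle gives $\mathcal S_-$ on the reflected domain. By Cauchy's formula, $\mathcal S_+-\mathcal S_-=2\pi\mathrm i\,\zeta^{d/2-1}b(\zeta)$ on $\Delta$.

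Applying (3) to $\mathcal S_\pm$ gives $|b|\le CV\epsilon^{\alpha_1}$ on $|\zeta-2|\le1/2$, for some $\alpha_1>0$. A second application, to $b$ on $|v|<4$, completes the proof. ∎

**Lemma A.7.** *There is $C_1$ with the following property. Let $\rho\ge1$, $K\ge C_1\rho$, $x,y\in B_\rho$ and $\beta\in[0,1]$. If $\beta=0$ or $x\not\approx y$, then*
$$\|\mathbf P(x)-\beta\mathbf P(y)\|_1\ge\exp\big(-C_1(\rho^2/K+\log K)\big).$$

*Proof.* Put $T=\rho^2/K+\log K$ and $\eta=AT/K$, where $A\ge1$ will be a large constant. The constants $C$ below do not depend on $A$. Once $A$ is fixed, we take $C_1\ge A$ large enough that $T\ge1$ and $4\eta\le\eta_0$.

Let $\nu$ be the image of $\mu_x-\beta\mu_y$ under $v=(1-\lambda)/\eta$. Since $\rho\sqrt\eta\le\sqrt A\,T$, Lemma A.5 shows that $\nu$ has the form required in Lemma A.6, with

$$b(v)=\eta^{d/2}(a_x-\beta a_y)(\eta v),\qquad V=e^{C\sqrt A\,T}.$$

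*A lower bound on $b$.* We claim that $|H_m(x)-\beta H_m(y)|\ge K^{-C}$ for some $m\le J$. If $\beta=0$, take $m=0$. Otherwise choose $m\le J$ with $H_m(x)\ne H_m(y)$. Let $Q$ be a common denominator of the coefficients of $H_0,\dots,H_J$. Then

$$1/Q\le|H_m(x)-\beta H_m(y)|+|H_m(y)|\,|H_0(x)-\beta H_0(y)|,$$

and $|H_m(y)|\le K^C$, which proves the claim. As $\eta\ge1/K$, Cauchy's coefficient estimate gives

$$\sup_{|v|\le1}|b(v)|\ge K^{-C}\ge e^{-CT}.\tag{4}$$

*An upper bound on $b$.* Suppose that $\|\mathbf P(x)-\beta\mathbf P(y)\|_1\le e^{-AT/2}$. For $|\zeta+2|\le1$, the number $z=1-\eta\zeta$ has $|z|\ge1+\eta$. Hence

$$|\mathcal S(\zeta)|=\Big|\eta\sum_{k\ge0}\frac{p_k(x)-\beta p_k(y)}{z^{k+1}}\Big|\le e^{-AT/2}+2(1+\eta)^{-K}\le3e^{-AT/2}.$$

Lemma A.6 now gives $\sup_{|v|\le1}|b|\le\exp\big((C\sqrt A-\alpha A/2)T\big)$. For large $A$, this contradicts (4). ∎

A homogeneous kernel needs the *directions* of the pseudo-coordinates to differ. For $y\in B_{K-1}$, put $\hat{\mathbf P}(y)=\mathbf P(y)/\|\mathbf P(y)\|_1$. We will use two Gaussian bounds:

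$$p_k(y)\le e^{-c_0|y|^2/t}\qquad(0\le k\le t,\ t>0),\tag{5}$$

$$\|\mathbf P(y)\|_1\ge\exp\big(-C_0(|y|^2/K+\log K)\big)\qquad(|y|<K).\tag{6}$$

Bound (5) is Hoeffding's inequality for the walk projected onto $y$. Bound (6) is trivial at $y=0$, and is Lemma A.7 with $\beta=0$ when $1\le|y|\le K/C_1$. For larger $|y|$, it follows from $p_{|y|}(y)\ge|S|^{-|y|}$.

**Lemma A.8.** *There is $C_2$ with the following property. Let $r\ge1$, $K\ge C_2r$, $T=r^2/K+\log K$ and $\delta=e^{-C_2T}$. For $x\in B_r\setminus\mathcal E$ and $y\in B_{K-1}\setminus\Gamma x$,*
$$\|\mathbf P(x)\|_1\ge\delta,\qquad\|\hat{\mathbf P}(x)-\hat{\mathbf P}(y)\|_1\ge\delta.$$

*Proof.* The first inequality follows from (6). Fix $A\ge1$ with $c_0A\ge C_0+1$, and let $K'=\lceil K/A\rceil$. We have $K'>r$ when $C_2$ is large.

By (5) and (6), the first $K'$ entries of $\hat{\mathbf P}(y)$ sum to at most $K^{C_0+1}e^{-|y|^2/K}$. By (6) with $K'$ in place of $K$, and because $\|\mathbf P(x)\|_1\le K$, the corresponding sum for $x$ is at least $e^{-CT}$. So there is a constant $A'\ge1$ such that the two sums differ by at least $\frac12e^{-CT}$ whenever $|y|\ge\rho:=\sqrt{A'KT}$.

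Now let $|y|<\rho$. We have $r\le\rho$, and $K\ge C_1\rho$ when $C_2$ is large. Also $x\not\approx y$, a condition symmetric in the two points. Exchanging them if necessary, assume that $\beta=\|\mathbf P(x)\|_1/\|\mathbf P(y)\|_1\le1$. Lemma A.7 gives

$$\|\hat{\mathbf P}(x)-\hat{\mathbf P}(y)\|_1\ge K^{-1}\|\mathbf P(x)-\beta\mathbf P(y)\|_1\ge e^{-CT}.\qquad∎$$

*Proof of Theorem 3.2.* Let $\mathcal X$ contain one point from each orbit in the support of $h$. With $\delta$ from Lemma A.8, define

$$\psi(z)=\sum_{x\in\mathcal X}\frac{h(x)}{\delta\|\mathbf P(x)\|_1}\operatorname{ReLU}\Big(\delta\,\mathbf 1^\top z-\big\|z-(\mathbf 1^\top z)\hat{\mathbf P}(x)\big\|_1\Big).\tag{7}$$

At $z=\mathbf P(y)$, the term for $x$ equals $h(x)$ if $y\in\Gamma x$, and vanishes otherwise. Hence $\psi(\mathbf P(y))=h(y)$ for all $y$.

Formula (7) is a bias-free ReLU network with two hidden layers and $O(Kr^d)$ units. It is positively homogeneous, so the layer implements $h$. Each ReLU expression is $3$-Lipschitz, which bounds the Lipschitz constant of $\psi$ by $3|B_r|\delta^{-2}\le K^Ce^{Cr^2/K}$. ∎

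### A.4 A Second Layer Removes the Exceptions

Identify a filter with the Laurent polynomial $\sum_xh(x)z^x$, so that composing filters is multiplication. Let $g_v=|\Gamma|^{-1}\sum_{\sigma\in\Gamma}z^{\sigma v}$.

**Lemma A.9.** *Choose any vectors $(v_\sigma)_{\sigma\in\Gamma}$ in $\mathbb Z^d$. For $I\subseteq\Gamma$, put $a_I=\sum_{\sigma\in I}\sigma v_\sigma$ and $b_I=-\sum_{\sigma\in I}v_\sigma$. Then*
$$1=\sum_{\emptyset\ne I\subseteq\Gamma}(-1)^{|I|+1}g_{a_I}g_{b_I}.$$

*Proof.* Expanding the two orbit sums gives

$$\sum_{I\subseteq\Gamma}(-1)^{|I|}g_{a_I}g_{b_I}=\frac1{|\Gamma|^2}\sum_{\tau,\tau'\in\Gamma}\ \prod_{\sigma\in\Gamma}\big(1-z^{(\tau\sigma-\tau')v_\sigma}\big).$$

In every product, the factor with $\sigma=\tau^{-1}\tau'$ is zero. The term with $I=\emptyset$ on the left is $1$. ∎

*Proof of Theorem 3.3.* Let $F\ne0$ be a polynomial vanishing on $\mathcal E$, and let $F_*$ be its top homogeneous part. For nonempty $I$, both $a_I$ and $b_I$ are surjective linear functions of $(v_\sigma)$. Hence $\prod_{I\ne\emptyset}F_*(a_I)F_*(b_I)$ is a nonzero polynomial in $(v_\sigma)$. Fix integer vectors at which it does not vanish. They depend only on $S$.

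For an integer $\ell\ge r$ and $x\in B_r$,

$$F(\ell a_I+x)=\ell^{\deg F}\big(F_*(a_I)+O(r/\ell)\big),$$

and likewise for $b_I$. So for some $\ell\le Cr$, all the sets $\ell a_I+B_r$ and all the points $\ell b_I$, with $I\neq\emptyset$, avoid $\mathcal E$. Their images under $\Gamma$ avoid it too.

Apply Lemma A.9 to $(\ell v_\sigma)$ and multiply by $h$:

$$h=\sum_{\emptyset\ne I\subseteq\Gamma}(-1)^{|I|+1}\,(h\,g_{\ell a_I})\,g_{\ell b_I}.$$

The filters $hg_{\ell a_I}$ and $g_{\ell b_I}$ are symmetric and vanish on $\mathcal E$. They have radius at most $Cr$ and coefficients bounded by $1$. Theorem 3.2 implements each of them with the required Lipschitz bound.

Use one channel for each nonempty $I$. The first layer applies $hg_{\ell a_I}$ and has the identity as its mixing matrix. The second applies $g_{\ell b_I}$ and adds the channels with signs $(-1)^{|I|+1}$. All kernels are homogeneous, so this works for every $n\ge CK$. ∎

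### A.5 Sharpness and the Standard Grids

*Proof of Proposition 3.4.* Let $\mathcal A=\{0,1,3\}$, and note that $-\mathcal A$ is not a translate of $\mathcal A$. Put

$$S_+=\{ae_1+be_2+e_d:a,b\in\mathcal A\},\qquad S=S_+\cup(-S_+)\cup\{\pm e_1,\dots,\pm e_{d-1}\}.$$

With $\hat a(\theta)=1+e^{\mathrm i\theta}+e^{3\mathrm i\theta}$, we have

$$|S|f(\theta)=2\sum_{j<d}\cos\theta_j+2\operatorname{Re}\big(\hat a(\theta_1)\hat a(\theta_2)e^{\mathrm i\theta_d}\big).$$

The integral of $f^k$ over $\theta_d$ depends on $\theta_1$ only through $\cos\theta_1$ and $|\hat a(\theta_1)|$. It is therefore even in $\theta_1$. If $\varrho$ changes the sign of the first coordinate, it follows that

$$p_k(x)=p_k(\varrho x)\quad\text{for all }k\text{ and all lattice points }x\in\mathcal H:=\{x_d=0\}.$$

No $\sigma\in\Gamma$ agrees with $\varrho$ on all of $\mathcal H$. Such a map would preserve the family of hyperplanes parallel to $\mathcal H$, so $\sigma S_+=\pm S_+$. But $\sigma S_+$ would be a translate of $(-\mathcal A)\times\mathcal A$, which is a translate of neither $\mathcal A\times\mathcal A$ nor its negative.

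Thus $\varrho x\notin\Gamma x$ outside finitely many proper subspaces of $\mathcal H$. This gives at least $cr^{d-1}$ points for large $r$, and Theorem 3.1 gives the matching upper bound. Every one-layer network assigns equal weights to $x$ and $\varrho x$, whereas the indicator of $\Gamma x$ does not. ∎

*Proof of Proposition 3.5.* Let $\psi_0$ bound $|\psi(0)|$ over all kernels of the network. In absolute value, the matrix of (1) is bounded entrywise by

$$L\sum_{k<K}\mathbf M^k+\frac{\psi_0}N\mathbf 1\mathbf 1^\top.$$

The network is a sum of $w^D$ products of $D$ kernel matrices, with coefficients in $[-1,1]$. Since $\mathbf M$ is doubly stochastic, every product containing the second term has entries $O(1/N)$. Letting $n\to\infty$ gives

$$|h(x)|\le(wL)^D\sum_{k_1,\dots,k_D<K}p_{k_1+\dots+k_D}(x).$$

The sum vanishes for $|x|>D(K-1)$, and (5) gives the stated bound. ∎

*Proof of Proposition 3.6.* **Nearest-neighbor grid.** Here $\Gamma$ consists of the signed permutations. The heat kernel is a product of one-dimensional heat kernels at time $t/d$. Hence $U_m(x)=d^m\sum_ju_m(x_j)$, where the $u_m$ are the polynomials for $\mathbb Z$.

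On $\mathbb Z$ we have $R'(v)=\operatorname{arsinh}v$, whose odd Taylor coefficients are all nonzero. By Lemma A.1, $u_{2l-1}$ is even and has degree exactly $2l$. So $U_1,U_3,\dots,U_{2d-1}$ determine the first $d$ power sums of $x_1^2,\dots,x_d^2$. These determine $\Gamma x$, and $\mathcal E=\emptyset$.

For the bound on $K$, take $x$ with nonnegative coordinates. Then $p_k(x)=0$ unless $k=|x|+2m$ with $m\ge0$, and

$$p_{|x|+2m}(x)=\frac{(|x|+2m)!}{(2d)^{|x|+2m}}\sum_{m_1+\dots+m_d=m}\ \prod_j\frac1{m_j!\,(x_j+m_j)!}.$$

Thus $G_m(x)=p_{|x|+2m}(x)/p_{|x|}(x)$ is a rational function whose denominator is a product of factors $x_j+l$ with $l\ge1$. Inverting all the factors $x_j+l$ and $y_j+l$ in $\mathbb Q[x,y]$ gives a Noetherian ring. Hence there is $J'$, depending only on $d$, such that for nonnegative $x,y$, agreement of $G_m$ for $m\le J'$ implies agreement for all $m$.

Take $K=r+2J'+1$, and suppose that $\hat{\mathbf P}(x)=\hat{\mathbf P}(y)$ with $x\in B_r$. By symmetry, we may assume both points have nonnegative coordinates. The position of the first nonzero entry gives $|x|=|y|$. The choice of $J'$ then gives $p_k(x)=\beta p_k(y)$ for all $k$ and some $\beta>0$. Since $H_0=1$, we have $\beta=1$, and so $y\in\Gamma x$. Formula (7), with $\delta$ small enough, now implements any symmetric filter of radius $r$.

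**Eight-neighbor grid.** Again $\Gamma$ consists of the signed permutations, and $\Sigma$ is a multiple of the identity. So $U_1$ determines $x_1^2+x_2^2$. Let $\Lambda_4$ be the quartic part of $\Lambda$. Expanding $R$ gives $R_4(x)=-\Lambda_4(\Sigma^{-1}x)$, which is a nonzero multiple of

$$\sum_{s\in S}(s\cdot x)^4=6(x_1^2+x_2^2)^2+12x_1^2x_2^2.$$

The difference $U_3-R_4$ is invariant and has degree at most three, so it is a polynomial in $x_1^2+x_2^2$. Therefore $U_1$ and $U_3$ also determine $x_1^2x_2^2$, and with it $\Gamma x$. Hence $\mathcal E=\emptyset$. ∎
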